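# Regression on projections of a rough surface, and the cost of a low design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded response is regressed on one-dimensional projections of a bounded $p$-variate design. Neither the regression function nor the design density is assumed smooth, and prediction error is measured over the whole projected support. Averaged over directions, the minimax squared error for the projected regression curve is of order $n^{-(p-1)/p}$ if the design density is bounded above and below on a convex support, and $n^{-(p-1)/(p+1)}$ if it is only bounded in $L^2$. Convexity cannot be dropped: there are uniform designs of bounded density for which the first rate fails by a power of $n$. For $p\ge3$ we also find the minimax excess risk of an arbitrary predictor over the best ridge function, assuming that the projection pursuit criterion rises at most quadratically from its minimum. It is of order $n^{-2/3}$ when the convex support is an ellipsoid, $(n^{-1}\log n)^{2/3}$ when it is a polytope, $n^{-2(p-1)/(3p-1)}$ for known bounded densities, and $n^{-2(p-1)/(3p+1)}$ for densities bounded in $L^2$.

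*Key words and phrases.* Design density, minimax rate, nearest neighbor, projection pursuit, Radon transform, trimming, Venetian blind.

## 1. Introduction

Methods such as projection pursuit regression [Friedman and Stuetzle (1981)] replace a $p$-variate design $Z$ by a projection $\theta\cdot Z$, and estimate the curve $g_\theta(x)=E(Y\mid\theta\cdot Z=x)$ for many unit vectors $\theta$ in turn. Hall, Marron, Neumann and Titterington (1997) pointed out that the density of $\theta\cdot Z$ generally falls to zero, and that theory usually avoids the difficulty by discarding the sparse regions. They showed how to keep those regions when the density vanishes like a power at two endpoints and the curve has two derivatives.

Both of these hypotheses concern the projected problem. But the smoothness of the curve and the zeros of the density are themselves products of projection. We ask what accuracy is possible when the hypotheses concern the original design, and the surface $E(Y\mid Z=z)$ is merely measurable. The surface cannot then be estimated at any rate [Györfi, Kohler, Krzyżak and Walk (2002), Chapter 3]. Its projections can, and the regions of low projected density decide how fast.

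We treat two problems, with $Y$ and $Z$ bounded. The first is to estimate $g_\theta$, with squared prediction error averaged over $\theta$. The second is to predict $Y$ as well as the best ridge function $g_\theta(\theta\cdot z)$ does. There we assume that the residual variance rises at most quadratically as $\theta$ leaves its optimum, and we do not require the predictor to be a single ridge function. The minimax rates are as follows.

| Design density | Curve estimation, $p\ge2$ | Projection pursuit, $p\ge3$ |
|---|---|---|
| Comparable to uniform on an ellipsoid | $n^{-(p-1)/p}$ | $n^{-2/3}$ |
| Comparable to uniform on a convex polytope | $n^{-(p-1)/p}$ | $(n^{-1}\log n)^{2/3}$ |
| Bounded | slower than $n^{-(p-1)/p}$ by a power | $n^{-2(p-1)/(3p-1)}$, density known |
| Bounded in $L^2$ | $n^{-(p-1)/(p+1)}$ | $n^{-2(p-1)/(3p+1)}$ |

On a convex support with $p\ge6$, the rate for curves is thus faster than the classical $n^{-4/5}$, although no derivative is assumed. In the third row we do not determine the exact exponent for curves, nor the projection pursuit rate when the density is unknown. The fourth row gives upper bounds for both.

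Our starting point is the classical fact that projection gains $(p-1)/2$ derivatives on average [Natterer (1986); Peres and Schlag (2000)]. However, $g_\theta$ is a ratio of two projections, and a small denominator can destroy its smoothness. We handle this by fitting ratios of polynomials, and by proving a version of the smoothing inequality that holds in every cap of a convex body. For projection pursuit, we show that averaging over directions controls variance, so that on convex supports no smoothing along the projection is needed. The slow uniform designs come from a Besicovitch-type construction.

Earlier work on low densities assumes a smooth target. Gaïffas (2005) obtained pointwise rates for degenerate designs, and Gaïffas and Lecué (2007) treated single index models with a Hölder link and a projected density having finitely many zeros. See also Patschkowski and Rohde (2016), Bertin and Klutchnikoff (2026) and Zamolodtchikov (2026). The theory of projection pursuit in Hall (1989) uses both smoothness and trimming. Goldfeld, Greenewald, Nuradha and Reeves (2022) estimate mutual information averaged over projections, for smooth densities. Hall and Li (1993) and Leeb (2013) describe a different regularity of typical projections, which appears as $p\to\infty$; here $p$ is fixed. Ensembles of random projections are studied, for classification, by Cannings and Samworth (2017).

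Section 2 gives the results on curves and Section 3 those on projection pursuit. The examples in Section 4 prove all the lower bounds. The upper bounds are proved in Sections 5 and 6.

## 2. Rates of convergence for the projected curves

We observe $n\ge2$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$. Here $0\le Y\le1$, and $Z$ has a density $f$ on the unit ball of $\mathbb R^p$. Put $G(z)=E(Y\mid Z=z)$, let $\psi_\theta$ be the density of $\theta\cdot Z$, and let $\rho$ be the uniform distribution on the unit sphere. Define
$$\|b\|_\theta^2=\int b^2\psi_\theta,\qquad \mathrm{MISE}=\int E\|\hat g_\theta-g_\theta\|_\theta^2\,\rho(d\theta).$$

We consider three conditions on $f$, each implying the next:
$$L^{-1}\le f\le L\ \text{ on a convex body }K,\quad f=0\ \text{ off }K;\tag{2.1}$$
$$f\le L;\tag{2.2}$$
$$\textstyle\int f^2\le L.\tag{2.3}$$
Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $p$, $L$, $K$ and the constant $M$ of Section 3. Lower bounds are asserted for large $n$, and hold even for estimators that know $f$. For them we assume that the class (2.1) is nonempty, and that in (2.2) and (2.3) $L$ exceeds a constant depending on $p$.

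Our estimators use up to three independent samples of size $n$. Splitting a single sample instead changes only constants.

The first ingredient is the progressive mixture rule [Catoni (2004); Audibert (2009)]. Let $H_\lambda$ be countably many predictors with values in $[0,1]$ and prior probabilities $\pi_\lambda$. Using a fresh sample, let $\bar H_j$ be their average with weights proportional to
$$\pi_\lambda\exp\Big[-\tfrac12\sum_{i\le j}\{Y_i-H_\lambda(Z_i)\}^2\Big].$$
We call $\bar H=(n+1)^{-1}\sum_{j=0}^n\bar H_j$ their *mixture*.

The second is a local fit, a variant of the test-based method of Baraud, Birgé and Sart (2017). Fix $\theta$ and an interval $I$, and put $X_i=\theta\cdot Z_i$. Let $\mathcal P$ be the set of positive parts of polynomials of degree less than $p$ with rational coefficients. For $P,Q\in\mathcal P$ and weights $W_i$, define, with $0/0=0$,
$$T(P,Q)=\frac2n\sum_{X_i\in I}W_i\,\frac{Q(X_i)-P(X_i)}{Q(X_i)+P(X_i)}-\int_I(Q-P).$$
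Let $\hat P$ be the first element, in a fixed enumeration of $\mathcal P$, that minimizes $\sup_QT(P,Q)$ to within $1/n$. Call it $\hat\psi$ when $W_i=1$, and $\hat a$ when $W_i=(1+Y_i)/2$. The local fit on $I$ is $2\hat a/\hat\psi-1$, truncated to $[0,1]$ and set to $0$ where $\hat\psi=0$.

Each finite partition $\mathcal T$ of $[-1,1]$ obtained by repeated halving now gives a piecewise rational curve. We give it the prior probability $2^{1-2|\mathcal T|}$, as in Willems, Shtarkov and Tjalkens (1995), and let $\hat g_\theta$ be the mixture of these curves. The estimator has no tuning parameter and uses no knowledge of $f$, $K$ or $L$.

**THEOREM 2.1.** *Let $p\ge2$.*

(a) *Under (2.1), $\hat g_\theta$ has $\mathrm{MISE}\lesssim n^{-(p-1)/p}$. For each $f$ satisfying (2.1), every estimator has $\mathrm{MISE}\gtrsim n^{-(p-1)/p}$ for some conditional law of $Y$.*

(b) *Under (2.3), $\hat g_\theta$ has $\mathrm{MISE}\lesssim n^{-(p-1)/(p+1)}$. Every estimator has $\mathrm{MISE}\gtrsim n^{-(p-1)/(p+1)}$ for some law satisfying (2.3).*

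One might attribute the gap between (a) and (b) to unbounded densities. In fact a gap remains when $f$ is bounded and constant on its support.

**THEOREM 2.2.** *For each $p\ge2$ there is $\gamma<(p-1)/p$ with the following property. For each $n$ there is a uniform density on a finite union of parallelepipeds, bounded by a constant depending only on $p$, under which every estimator has $\mathrm{MISE}\gtrsim n^{-\gamma}$ for some conditional law of $Y$.*

**REMARK 2.1** (What trimming conceals). Assume (2.3), and estimate $\psi_\theta$ and $\psi_\theta g_\theta$ using the sinc kernel with bandwidth $n^{-1/p}$. By (5.4) below, both squared $L^2$ errors are $O(n^{-(p-1)/p})$ on average. The truncated ratio therefore has error $O(\kappa^{-1}n^{-(p-1)/p})$ on the set $\{\psi_\theta\ge\kappa\}$. So the slower rates in Theorems 2.1(b) and 2.2 come entirely from regions that a trimmed analysis ignores.

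**REMARK 2.2** (Individual directions). No uniform rate holds at a prescribed $\theta$, since $G$ may be an arbitrary function of $\theta\cdot z$. However, our bound (5.3) is monotone in $n$. Markov's inequality and the Borel–Cantelli lemma along $n=2^j$ then show that, for each fixed law, the upper bounds of Theorem 2.1 hold at almost every $\theta$ up to a factor $O\{(\log n)^2\}$.

**REMARK 2.3** (The ends of the support). The partition used to prove (a) has mesh $\tau^{1-1/p}n^{-1/p}$ at distance $\tau$ from an end. It narrows toward the ends, where slices are small and projection smooths less. The bandwidth of Hall et al. (1997) widens there, because their curve has a fixed bound on its second derivative. Their integrated error is also unweighted, whereas ours is weighted by $\psi_\theta$.

## 3. Empirical choice of direction

For a predictor $H$ put $\mathcal R(H)=E\{Y-H(Z)\}^2$. The projection pursuit criterion is
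$$R(\theta)=E\{Y-g_\theta(\theta\cdot Z)\}^2.$$
For a unit vector $\theta_0$ and $0<\sigma\le2$, let $\rho_{\theta_0,\sigma}$ be $\rho$ conditioned on $|\theta-\theta_0|\le\sigma$. We first compete with the average of $R$ over this set, using three predictors.

Let $\hat Y_\theta(z)$ be the response at the first projected data point to the right of $\theta\cdot z$, or at the leftmost one if there is none. Put
$$\hat H_1(z)=\int\hat Y_\theta(z)\,\rho_{\theta_0,\sigma}(d\theta).$$

Next, suppose $f$ is known, and put $\kappa=(n\sigma)^{-(p-1)/p}$. Let $\Pi_\theta$ be the orthogonal projection in $L^2(f\,dz)$ onto the functions of $\theta\cdot z$ that vanish where $\psi_\theta<\kappa$. We shall show that, under (2.2) with $p\ge3$, the operator $\bar\Pi=\int\Pi_\theta\,\rho_{\theta_0,\sigma}(d\theta)$ has a square-integrable kernel $k$. Let $\hat H_2(z)$ be $n^{-1}\sum_iY_i\,k(z,Z_i)$, truncated to $[0,1]$.

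Finally, put $\hat H_3(z)=\int\hat g_\theta(\theta\cdot z)\,\rho_{\theta_0,\sigma}(d\theta)$.

**THEOREM 3.1.** *Let $p\ge3$. For all $\theta_0$ and $\sigma$, and every conditional law of $Y$ on $[0,1]$,*
$$E\mathcal R(\hat H_j)\le\int R\,d\rho_{\theta_0,\sigma}+C\times
\begin{cases}
(n\sigma)^{-1}, & j=1,\ \text{under (2.1) with }K\text{ an ellipsoid},\\
(n\sigma)^{-1}\log n, & j=1,\ \text{under (2.1)},\\
(n\sigma)^{-(p-1)/p}, & j=2,\ \text{under (2.2)},\\
(n\sigma)^{-(p-1)/(p+1)}, & j=3,\ \text{under (2.3)}.
\end{cases}$$

To choose $\theta_0$ and $\sigma$ from the data, let $\sigma$ range over $1,\frac12,\frac14,\dots$ and $\theta_0$ over a minimal $\sigma$-net of the sphere. Give each pair a prior probability proportional to $\sigma^p$, and let $\tilde H_j$ be the mixture of the corresponding predictors $\hat H_j$. Assume that, for some unit vector $\theta_*$ and all unit vectors $\theta$,
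$$0\le R(\theta)-R(\theta_*)\le M|\theta-\theta_*|^2.\tag{3.1}$$

**THEOREM 3.2.** *Let $p\ge3$ and $M>0$. Take the infimum over all predictors, and the supremum over all laws satisfying (3.1) and the indicated design condition. Then*
$$\inf_{\hat H}\sup\,\{E\mathcal R(\hat H)-R(\theta_*)\}\asymp
\begin{cases}
n^{-2/3}, & \text{(2.1), }K\text{ an ellipsoid},\\
(n^{-1}\log n)^{2/3}, & \text{(2.1), }K\text{ a polytope},\\
n^{-2(p-1)/(3p-1)}, & \text{(2.2), }f\text{ known},\\
n^{-2(p-1)/(3p+1)}, & \text{(2.3)}.
\end{cases}$$
*The rates are attained by $\tilde H_1,\tilde H_1,\tilde H_2,\tilde H_3$, respectively. For every convex body $K$ the rate under (2.1) lies between the first two.*

**REMARK 3.1.** (i) Condition (3.1) holds for some $M$ whenever $R$ is twice differentiable at a minimizer. In an exact single index model it does restrict the link, and a Lipschitz link satisfies it. It does not require $G$ to be continuous: if $f$ and $G$ are any radial functions, then $R$ is constant.

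(ii) Take $\sigma=2$ under (2.1). Then $\hat H_1$ predicts as well as the true curve of a random direction, up to $O(n^{-1}\log n)$, although those curves can be estimated only at the rate $n^{-(p-1)/p}$. Similarly, $\hat H_2$ has excess risk $O(n^{-(p-1)/p})$ for the designs of Theorem 2.2, where the curves cannot be estimated that accurately.

## 4. Examples giving the lower bounds

Call $\theta\cdot C$ the *shadow* of a set $C$.

**LEMMA 4.1.** *Let $C_1,\dots,C_N$ be disjoint compact sets with $m_i=\mathbb P(Z\in C_i)\in(0,1/(2n)]$. Let $Y=\sum_i\xi_i1(Z\in C_i)$, where the parameters $\xi_i$ are independent fair bits. On average over $\xi$, all estimators satisfy*
$$E\|\hat g_\theta-g_\theta\|_\theta^2\ge\frac18\sum_i\frac{m_i^2}{\mathbb P(\theta\cdot Z\in\theta\cdot C_i)},\qquad E\mathcal R(\hat H)\ge\frac18\sum_im_i.$$

*Proof.* Each $C_i$ contains no data with probability at least $\frac12$. Given the data, the bits of the empty sets remain independent and fair. The expected posterior variance of $g_\theta(x)$ is therefore at least $\frac18\sum_i\mathbb P(Z\in C_i\mid\theta\cdot Z=x)^2$. Integrate against $\psi_\theta$, and apply the Cauchy–Schwarz inequality on each shadow. The second bound follows in the same way from the posterior variance of $G(z)$. ∎

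**EXAMPLE 4.1** (Cubes). Under (2.1), place in $K$ a number $\asymp n$ of disjoint cubes of side $cn^{-1/p}$, with $c$ small. Each shadow has probability $\lesssim n^{-1/p}$. Lemma 4.1 gives the lower bound in Theorem 2.1(a).

**EXAMPLE 4.2** (A needle). Write $z=(x,y)\in\mathbb R^{p-1}\times\mathbb R$ and $\theta_*=(0,1)$. For $\sigma\le1/10$ and $h\le\sigma/2$, put
$$C_i=\{|x|\le h/\sigma,\ |y-8ih|\le h\},\qquad1\le i\le N=\lfloor1/(20h)\rfloor.$$
Spread mass $1/(2n)$ uniformly on each $C_i$, for a total of $m\asymp(nh)^{-1}$. Spread the remaining mass uniformly on the ball of radius $\frac14$ about $-\theta_*/2$. The density on the $C_i$ is $\asymp m(nm\sigma)^{p-1}$, and their contribution to $\int f^2$ is $\asymp m^2(nm\sigma)^{p-1}$.

If $|\theta-\theta_*|\le\sigma$, the shadows of the $C_i$ and of the ball are disjoint. For such $\theta$ we have $R(\theta)=0$, and both bounds in Lemma 4.1 equal $m/8$. For every $\theta$ we have $R(\theta)\le m$, so (3.1) holds if $m\le M\sigma^2$.

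Let $c$ be small. Taking $\sigma=1/10$ and $m\sim cn^{-(p-1)/(p+1)}$ gives the lower bound in Theorem 2.1(b). Taking $m\sim c\sigma^2$, with $\sigma=n^{-(p-1)/(3p-1)}$ or $\sigma=n^{-(p-1)/(3p+1)}$, gives the last two lower bounds in Theorem 3.2. In each case $h/\sigma\to0$ and the required design condition holds.

**EXAMPLE 4.3** (Single index models). Assume (2.1). Fix $\theta_*$, let $z_0$ minimize $\theta_*\cdot z$ on $K$, and put $d(z)=\theta_*\cdot(z-z_0)$. Take tent functions $b_1,\dots,b_N$ on disjoint intervals, scaled so that $Eb_i\{d(Z)\}^2=c/n$ with $c$ small. Put $b=\sum_i\xi_ib_i$ with $\xi_i=\pm1$, and let $Y$ be Bernoulli with mean $G(Z)=\frac12+b\{d(Z)\}$. The heights of the tents will tend to zero.

Then $\theta_*$ minimizes $R$, and the excess risk of $H$ is $\int(H-G)^2f$. Changing one sign changes the law of the sample by $O(c)$ in Kullback–Leibler divergence. Assouad's lemma [Tsybakov (2009), Section 2.7] therefore gives a lower bound of order $cN/n$. To check (3.1) we use
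$$R(\theta)-R(\theta_*)\le E\big[b\{\theta\cdot(Z-z_0)\}-b\{d(Z)\}\big]^2.\tag{4.1}$$

For any $K$, use $N=\lfloor n^{1/3}\rfloor$ equal intervals filling the middle third of the range of $d$. Then $|b'|^2\lesssim c$, so (3.1) holds, and the lower bound is of order $n^{-2/3}$.

For a polytope, choose $\theta_*$ so that $z_0$ is a vertex and $d(z)\ge c_1|z-z_0|$ on $K$. The density of $d(Z)$ at $t$ is $\lesssim t^{p-1}$, and is $\asymp t^{p-1}$ on some interval $(0,t_0]$. Put $\sigma=(n^{-1}\log n)^{1/3}$, and use the intervals
$$(t_0e^{-i\sigma},\,t_0e^{-(i-1)\sigma}),\qquad1\le i\le N=\lfloor(2p\sigma)^{-1}\log n\rfloor.$$
Then $b$ vanishes outside $[t_0n^{-1/(2p)},t_0]$. On that interval $b(t)^2\lesssim c/(n\sigma t^p)=o(1)$ and $b'(t)^2\lesssim c/(n\sigma^3t^{p+2})$.

If $|\theta-\theta_*|\le c_1/2$, the two arguments of $b$ in (4.1) differ by at most $|\theta-\theta_*|d(Z)/c_1\le d(Z)/2$. Hence (4.1) is
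$$\lesssim\frac{c|\theta-\theta_*|^2}{n\sigma^3}\int_{t_0n^{-1/(2p)}/2}^{2t_0}\frac{dt}t\lesssim c|\theta-\theta_*|^2.$$
For the other $\theta$, the constant predictor $\frac12$ shows that $R(\theta)-R(\theta_*)\le cN/n\to0$. So (3.1) holds, and the lower bound is of order $N/n\asymp(n^{-1}\log n)^{2/3}$.

**EXAMPLE 4.4** (Venetian blinds; proof of Theorem 2.2). We seek many thin boxes that, in a given direction, have their shadows to themselves. Step (i) is a form of the classical Venetian blind construction; see Falconer (1986). The use of affine iteration to turn a large constant gain into a power, in Step (iii), follows Logunov and Zakharov (2025), who applied it to an incidence problem.

Index projections by $\pi_s(x,y)=y-s\cdot x$, for $s\in\mathbb R^{p-1}$. Let $1/w$ be a large integer, let $\mathcal W=[-w,w]^{p-1}$, and let $0<\eta<1$. We shall choose $w$ depending on $p$, and then $\eta$ depending on $w$. Put $c_1=9^{1-p}$.

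*Step* (i). *One blind.* There are affine functions $\ell_0,\dots,\ell_k$ such that
$$1\equiv\ell_0\ge\ell_1\ge\dots\ge\ell_k\ge c_1\ \text{ on }\mathcal W,\qquad\min_j|\ell_j|\le\eta\ \text{ on }[-2,2]^{p-1}\setminus2\mathcal W.\tag{4.2}$$
To obtain them, list the coordinate functions $\pm s_i$ as $t_0,\dots,t_{2p-3}$. For $e=0,\dots,2p-3$ in turn, use the functions $3^{-e}\{r-t_e(s)\}/(r+w)$, with $r$ decreasing from $2$ to $2w$ in steps of at most $w\eta$. On $\mathcal W$ the fraction lies in $[\frac13,1]$ and does not increase as $r$ decreases. On the second set in (4.2), some $t_e(s)$ lies in $(2w,2]$ and so is within $w\eta$ of some $r$.

Let $v_j$ be the vector with $\pi_s(v_j)=\ell_j(s)$ for all $s$. Start with the segment $S_0=[0,1]v_0$ and $N_0=1$. At stage $j$, choose a multiple $N_j$ of $N_{j-1}$ with $|v_j|/N_j\le2^{-j}\eta/N_{j-1}$. Cut $S_{j-1}$ into $N_j$ pieces $z+[0,1]v_{j-1}/N_j$, and replace each by $z+[0,1]v_j/N_j$ to obtain $S_j$. Then $S_k$ lies within $\eta/N_j$ of $S_j$ for every $j$. For $s\in\mathcal W$, each new shadow is contained in that of the piece it replaces, by (4.2). So the shadows of the segments have disjoint interiors.

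Cut $S_k$ into $N$ equal pieces, where $N$ is a large multiple of $N_k$. At the initial point of each, center a copy of the box
$$[-u,u]^{p-1}\times[-uw,uw],\qquad uw=c_1/(4pN).$$
For large $N$ the boxes lie within $2\eta/N_j$ of $S_j$ for all $j$. They have two properties.

- If $s\in\mathcal W$, their shadows have length at most $c_1/(2N)$ and centers at least $c_1/N$ apart.
- If $s\in[-2,2]^{p-1}\setminus2\mathcal W$, their shadows are covered by at most $N_k$ intervals of total length at most $C\eta$, with $C=C(p)$. To see this, use a $j$ with $|\ell_j(s)|\le\eta$.

*Step* (ii). *A blind for every direction.* Tile $\Sigma=[-1,1]^{p-1}$ by $w^{1-p}$ cubes $s_a+\mathcal W$. To each tile attach the image of the blind under $(x,y)\mapsto(x,y+s_a\cdot x)$. Its shadows at $s$ are those of the original at $s-s_a$. Color the tiles with $2^{p-1}$ colors, according to the parities of their grid coordinates. Translate each color vertically, by an amount bounded in terms of $p$, so that different colors have disjoint shadows for all $s\in\Sigma$.

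Let $s$ lie in tile $a$. For each other tile $a'$ of the same color, $s-s_{a'}\notin2\mathcal W$. An interval of length $l$ meets at most $lN/c_1+2$ shadows of blind $a$. So the other blinds together meet at most $w^{1-p}(C\eta N/c_1+2N_k)$ of them, which is at most $N/2$ for small $\eta$ and large $N$. Thus at least $N/2$ boxes of blind $a$ are *isolated* at $s$, meaning that their shadows meet the shadow of no other box.

*Step* (iii). *Iteration.* Shrink the configuration by a factor $c_2(p)$ so that it fits in $\Omega=[-1,1]^p$, and put $u'=c_2u$. Each box is the image of $\Omega$ under a map
$$A(x,y)=z+u'(x,\ s_a\cdot x+wy),$$
of determinant $\epsilon=u'^pw<1$. Moreover $\pi_s\circ A$ equals a constant plus $u'w\,\pi_{(s-s_a)/w}$, and $(s-s_a)/w\in\Sigma$ when $s$ lies in tile $a$. By induction, for every $s\in\Sigma$, at least $(N/2)^j$ of the $j$th generation boxes $A_{i_1}\cdots A_{i_j}\Omega$ are isolated within that generation. Now
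$$\frac{N\epsilon}2=\frac{c_1c_2}{8p}\,u'^{\,p-1}=\frac{c_1c_2}{8p}\,w^{-(p-1)/p}\,\epsilon^{(p-1)/p}.$$
Choose $w$ so that the coefficient of $\epsilon^{(p-1)/p}$ exceeds $1$. Then $N\epsilon/2=\epsilon^\gamma$ with $\gamma<(p-1)/p$.

Given $n$, take the least $j$ with $\epsilon^j\le1/(2n)$. Let $Z$ be uniform on the union of the $j$th generation and the cube $\Omega+(0,3p)$, whose shadow misses that of $\Omega$ for $s\in\Sigma$. This set has volume between $2^p$ and $2^{p+1}$. After rescaling it into the unit ball, the density is bounded in terms of $p$, and each box has probability in $[\epsilon^j/2,\epsilon^j]$.

Apply Lemma 4.1 to the boxes that are disjoint from all others. These include every isolated box. For each $\theta$ parallel to $(-s,1)$ with $s\in\Sigma$, the bound is at least $(N\epsilon/2)^j/16\gtrsim n^{-\gamma}$. These directions have positive $\rho$-measure, which proves Theorem 2.2. ∎

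## 5. Proof of the upper bounds in Theorem 2.1

Steps (i)–(iii) prove (b), and Steps (iv)–(vi) prove (a).

*Step* (i). *Mixing.* We recall the standard bound
$$E\mathcal R(\bar H)\le\mathcal R(H_\lambda)+2(n+1)^{-1}\log(1/\pi_\lambda)\quad\text{for all }\lambda.\tag{5.1}$$
Adjoin an extra observation, and let $V_j$ be the sum of the unnormalized weights at stage $j$. Since $t\mapsto e^{-(y-t)^2/2}$ is concave for $|y-t|\le1$,
$$\{Y_{j+1}-\bar H_j(Z_{j+1})\}^2\le-2\log(V_{j+1}/V_j).$$
Sum over $0\le j\le n$, bound $V_{n+1}$ below by its $\lambda$th term, take expectations and use convexity of $\mathcal R$.

*Step* (ii). *The fit on one interval.* For nonnegative functions put $\Delta(b,b')=\int_I(b-b')^2/(b+b')$. This lies between $\int_I(\sqrt b-\sqrt{b'})^2$ and twice that quantity. For either choice of weights let $b(x)=\psi_\theta(x)E(W\mid X=x)$. We claim that
$$E\Delta(\hat P,b)\lesssim n^{-1}+\inf_{Q\in\mathcal P}\Delta(Q,b).\tag{5.2}$$

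Fix $Q$, and put $\delta=\Delta(Q,b)$ and $u_P=1_I(Q-P)/(Q+P)$. Considering the cases $b\le3Q$ and $b>3Q$ shows that $b+Q\le4Q+4(b-Q)^2/(b+Q)$. Hence, for $|u|\le1$,
$$\int_I(b+Q)u^2\le4\int_IQu^2+4\delta.\tag{$*$}$$
Since $\int_IQu_P^2\le\Delta(P,Q)$, the Cauchy–Schwarz inequality gives
$$ET(P,Q)=\Delta(P,Q)+2\int_I(b-Q)u_P\ge\Delta(P,Q)-4\delta^{1/2}\{\Delta(P,Q)+\delta\}^{1/2}\ge\tfrac12\Delta(P,Q)-9\delta.$$
Put
$$\zeta=\sup_P\{|T(P,Q)-ET(P,Q)|-\tfrac14\Delta(P,Q)\}.$$
Then $T(P,Q)\ge\frac14\Delta(P,Q)-9\delta-\zeta$ for all $P$. As $T$ is antisymmetric, $\sup_PT(Q,P)\le9\delta+\zeta$. The definition of $\hat P$ now yields $T(\hat P,Q)\le9\delta+\zeta+1/n$, and so
$$\Delta(\hat P,Q)\le72\delta+8\zeta+4/n.$$
It remains to show that $E\zeta\lesssim r_0^2$, where $r_0^2=\delta+1/n$.

Let $r\ge r_0$, and consider a finite family of $P$ with $\Delta(P,Q)\le r^2$. We construct a small envelope for the $u_P$. Write $P=\tilde P_+$ and $Q=\tilde Q_+$ with polynomials $\tilde P,\tilde Q$. Among the differences $\tilde P-\tilde Q$, choose a basis $\tilde P_j-\tilde Q$ of their span with maximal absolute determinant. It has at most $p$ elements, and by Cramér's rule every difference has coefficients in $[-1,1]$. Where $Q>0$,
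$$\tfrac13\min(1,|\tilde P-\tilde Q|/Q)\le|u_P|\le\min(1,|\tilde P-\tilde Q|/Q).$$
So $|u_P|\le\Phi$, where $\Phi=\min(1,3\sum_j|u_{P_j}|)$ on $I\cap\{Q>0\}$, $\Phi=1$ on the rest of $I$, and $\Phi=0$ off $I$. By $(*)$, $E\{W\Phi(X)\}^2\le\int b\Phi^2\lesssim r^2$.

The subgraph of $(x,w)\mapsto wu_P(x)$ is a fixed Boolean combination of inequalities that are affine in the coefficients of $\tilde P$. The VC index of this class is therefore bounded in terms of $p$. For a countable VC-subgraph class with envelope $F$ and empirical measure $\mathbb P_n$,
$$E\sup_u|(\mathbb P_n-\mathbb P)u|^4\le Cn^{-2}E(\mathbb P_nF^2)^2,$$
where $C$ depends only on the index [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. With $F=W\Phi\le1$ the right side is $\lesssim n^{-2}(r^4+r^2/n)\lesssim r^4/n^2$.

By monotone convergence, $\zeta_r=\sup\{|T(P,Q)-ET(P,Q)|:\Delta(P,Q)\le r^2\}$ satisfies $E\zeta_r^4\lesssim r^4/n^2$. With $r_j=2^jr_0$,
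$$E\zeta\le E\zeta_{r_0}+\sum_{j\ge1}E(\zeta_{r_j}-r_j^2/16)_+\lesssim\frac{r_0}{\sqrt n}+\sum_{j\ge1}\frac{r_j^4/n^2}{r_j^6}\lesssim r_0^2.$$
This proves (5.2).

*Step* (iii). *An oracle inequality, and proof of* (b). Put $a_\theta=\psi_\theta(1+g_\theta)/2$, so that $\psi_\theta/2\le a_\theta\le\psi_\theta$. Dropping subscripts, the local fit $\check g$ satisfies, pointwise,
$$(\check g-g)^2\psi\lesssim\frac{(\hat a-a)^2}{\hat a+a}+\frac{(\hat\psi-\psi)^2}{\hat\psi+\psi}.$$
Indeed, if $\hat\psi\notin[\psi/2,2\psi]$ or $\hat a>2\psi$, the right side is at least $\psi/6$. Otherwise both denominators are at most $3\psi$, and $|\check g-g|\le4(|\hat a-a|+|\hat\psi-\psi|)/\psi$.

Combining this with (5.1) and (5.2) gives
$$E\|\hat g_\theta-g_\theta\|_\theta^2\lesssim\inf_{\mathcal T}\Big[\frac{|\mathcal T|}n+\sum_{I\in\mathcal T}\ \sum_{b\in\{\psi_\theta,a_\theta\}}\inf_{\tilde P}\int_I\min\Big\{|b-\tilde P|,\frac{(b-\tilde P)^2}b\Big\}\Big],\tag{5.3}$$
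where $\tilde P$ ranges over polynomials of degree less than $p$.

For a compactly supported $F\in L^2(\mathbb R^p)$ and $\theta\ne0$, let $F_\theta$ be the density of the image of $F(z)\,dz$ under $z\mapsto\theta\cdot z$. Thus $\psi_\theta$ and $a_\theta$ arise from $F=f$ and $F=f(1+G)/2$. Write $\mathcal F$ for the Fourier transform, and put $[b]^2=\int|\omega|^{p-1}|\mathcal Fb(\omega)|^2d\omega$. Since $\mathcal FF_\theta(\omega)=\mathcal FF(\omega\theta)$, Plancherel's theorem in polar coordinates gives
$$\int[F_\theta]^2\,\rho(d\theta)=C\int F^2.\tag{5.4}$$

For $b\in L^2(\mathbb R)$ and disjoint intervals $I$ of length at most $h$,
$$\sum_I\inf_{\tilde P}\int_I(b-\tilde P)^2\lesssim h^{p-1}[b]^2.\tag{5.5}$$
To see this, split $b$ at frequency $1/h$. The high part has squared norm $\lesssim h^{p-1}[b]^2$. The low part $b_0$ has total squared Taylor error $\lesssim h^{2p}\int|b_0^{(p)}|^2\lesssim h^{p-1}[b]^2$.

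In (5.3), use the uniform partition of mesh $h$ and the first term of the minimum. By (5.5) and the Cauchy–Schwarz inequality, the bound is $\lesssim(nh)^{-1}+h^{(p-1)/2}([\psi_\theta]+[a_\theta])$. Since $d\rho_{\theta_0,\sigma}/d\rho\lesssim\sigma^{1-p}$, (5.4) shows that its average is $\lesssim(nh)^{-1}+(h/\sigma)^{(p-1)/2}$. Taking $h\asymp\sigma(n\sigma)^{-2/(p+1)}$ gives, under (2.3),
$$\int E\|\hat g_\theta-g_\theta\|_\theta^2\,\rho_{\theta_0,\sigma}(d\theta)\lesssim(n\sigma)^{-(p-1)/(p+1)},\tag{5.6}$$
the case $n\sigma<1$ being trivial. The choice $\sigma=2$ proves (b).

*Step* (iv). *Caps of a convex body.* Assume (2.1). The comparisons below are in the spirit of the cap coverings of Bárány and Larman (1988). Allow $\frac12\le|\theta|\le2$, and let $\tau\in\{2,1,\frac12,\dots\}$. Put $x_\theta=\min_K\theta\cdot z$, call $d_\theta(z)=\theta\cdot z-x_\theta$ the depth of $z$, and let $w_\theta\asymp1$ be the maximal depth. Define
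$$K(\theta,\tau)=\{z\in K:d_\theta(z)\le\tau\},\qquad v(\theta,\tau)=\operatorname{vol}K(\theta,\tau),$$
$$N_{\theta,\tau}(\eta)=\tau^{-1}\max_{z,z'\in K(\theta,\tau)}\eta\cdot(z-z').$$
Let $z_0$ have depth zero. Contracting $K$ toward $z_0$ shows that $K(\theta,\tau)$ contains a ball of radius $\gtrsim\tau$. So $N_{\theta,\tau}(\eta)\gtrsim|\eta|$ and $N_{\theta,\tau}(\theta)\asymp1$. Also $v\lesssim\tau$.

Suppose $N_{\theta,\tau}(\eta)\le\frac12$, and put $\theta'=\theta+\eta$. By convexity, $|\eta\cdot(z-z_0)|\le\frac12\max\{\tau,d_\theta(z)\}$ on $K$. Hence $\min_K\theta'\cdot(z-z_0)\in[-\tau/2,0]$, and
$$d_\theta-\tfrac12\max(\tau,d_\theta)\le d_{\theta'}\le d_\theta+\tfrac12\max(\tau,d_\theta)+\tfrac12\tau.$$
It follows that
$$K(\theta',\tau)\subset K(\theta,2\tau),\qquad K(\theta,\tau)\subset K(\theta',2\tau).\tag{5.7}$$
A cap of depth $2\tau$ lies in a twofold dilate of the cap of depth $\tau$. So $N_{\theta',\tau}\asymp N_{\theta,\tau}$ and $v(\theta',\tau)\asymp v(\theta,\tau)$.

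By the Brunn–Minkowski theorem, the $1/(p-1)$ power of the area of a slice of $K$ is concave in its depth. Therefore
$$\psi_\theta(x_\theta+d)\gtrsim\psi_\theta(x_\theta+d')\quad\text{if }d\le w_\theta/2\text{ and }0\le d'\le2d.\tag{5.8}$$
The *slabs* $J(\theta,\tau)=\{x_\theta+d:\tau/2<d\le\min(\tau,w_\theta/2)\}$ cover the lower half of the projected support. By (5.8),
$$\psi_\theta\gtrsim v(\theta,\tau)/\tau\quad\text{on }J(\theta,\tau).\tag{5.9}$$
In particular $v(\theta,\tau/2)\le(1-c)v(\theta,\tau)$ for $\tau\le w_\theta/2$, with $c>0$. Only boundedly many $\tau$ exceed $w_\theta/2$. So for every $\varepsilon>0$,
$$\sum_\tau\varphi_\varepsilon\{v(\theta,\tau)\}\lesssim\varepsilon,\qquad\text{where }\varphi_\varepsilon(v)=\min(v,\varepsilon^2/v).\tag{5.10}$$
Here and below, the upper half of the support is treated by replacing $\theta$ with $-\theta$.

*Step* (v). *Smoothness within a cap.* Fix $\theta_0$ and $\sigma$. For $F=f$ and $F=f(1+G)/2$, consider
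$$\inf_\beta\int(1+|\sigma\omega|^{p-1})|\mathcal F\beta(\omega)|^2d\omega,$$
where $\beta\in L^2(\mathbb R)$ must equal $\{\tau/v(\theta,\tau)\}F_\theta(x_\theta+\tau t)$ for $0\le t\le1$. Let $\Xi(\theta,\tau)$ be the sum of the two infima.

Let $D$ be the set of vectors with length in $[1,\frac54]$ and direction within $\sigma$ of $\theta_0$. Let $\vartheta$ be uniform on $D$, so that its direction has law $\rho_{\theta_0,\sigma}$. We claim that
$$E\,\Xi(\vartheta,\tau)\lesssim1,\qquad E\sum_\tau\Xi(\vartheta,\tau)\,\varphi_\varepsilon\{v(\vartheta,\tau)\}\lesssim\varepsilon.\tag{5.11}$$

Fix $\tau$, and put $U(\theta_1)=\{\theta_1+\eta:N_{\theta_1,\tau}(\eta)\le c_0\sigma\}$. Choose $c_0\le\frac14$ so small that such $\eta$ satisfy $|\eta|\le\sigma/8$. We first show that the average of $\Xi$ over $U(\theta_1)$ is bounded.

By John's theorem, $K(\theta_1,2\tau)=z_1+A\tilde K$, where $\tilde K$ contains the unit ball and lies in the ball of radius $p$. Put
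$$\tilde F(y)=F(z_1+Ay)1_{\tilde K}(y),\qquad\tilde\theta=A^{\mathsf T}\theta/\tau.$$
Let $\theta$ be uniform on $U(\theta_1)$. Since $|A^{\mathsf T}\eta|/\tau\asymp N_{\theta_1,\tau}(\eta)$, we have $|\tilde\theta|\asymp1$, and $\tilde\theta$ is uniform on a set of volume $\asymp\sigma^p$ and diameter $\asymp\sigma$. Its direction therefore has density $\lesssim\sigma^{1-p}$ with respect to $\rho$.

By (5.7), the values of $F_\theta$ at depths up to $\tau$ involve only points of $K(\theta_1,2\tau)$. At these depths,
$$F_\theta(\theta\cdot z_1+\tau t)=\tau^{-1}|\det A|\,\tilde F_{\tilde\theta}(t),\qquad|\det A|\asymp v(\theta,\tau).$$
So each infimum defining $\Xi$ is $\lesssim\int\tilde F_{\tilde\theta}^2+\sigma^{p-1}[\tilde F_{\tilde\theta}]^2$. The first term is bounded because $\tilde F$ is bounded with bounded support. The second has bounded mean by (5.4).

To pass from $U(\theta_1)$ to $D$, let $D^*$ be the $\sigma/8$-neighborhood of $D$. Its volume is comparable to that of $D$. For $\theta\in D$, the comparison of norms after (5.7) shows that the set of $\theta_1\in D^*$ with $\theta\in U(\theta_1)$ has volume $\gtrsim\operatorname{vol}U(\theta)$. For those $\theta_1$ we have $\operatorname{vol}U(\theta_1)\asymp\operatorname{vol}U(\theta)$ and $v(\theta_1,\tau)\asymp v(\theta,\tau)$. By Fubini's theorem, for $\varphi=1$ or $\varphi=\varphi_\varepsilon$,
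$$\int_D\Xi\,\varphi(v)\lesssim\int_{D^*}\frac1{\operatorname{vol}U(\theta_1)}\int_{U(\theta_1)}\Xi\,\varphi(v)\ d\theta_1\lesssim\int_{D^*}\varphi\{v(\theta_1,\tau)\}\,d\theta_1.$$
Together with (5.10), this proves (5.11).

*Step* (vi). *Proof of* (a). Take $\sigma=2$ and $\theta=\vartheta/|\vartheta|$. Retain the slabs of $\pm\vartheta$ with $\tau\ge1/n$, rescaled to the axis of $\theta$; the rescaling affects only constants. Put $h(\tau)=\tau(n\tau)^{-1/p}$.

Starting from $[-1,1]$, halve any interval longer than $1/n$ whose closure contains an endpoint of a retained slab. Also halve any interval that lies in a retained slab and is longer than the corresponding $h(\tau)$. The resulting partition has
$$|\mathcal T|\lesssim(\log n)^2+\sum_\tau(n\tau)^{1/p}\lesssim n^{1/p}.$$
The intervals not contained in a retained slab have total probability $\lesssim n^{-1}\log n$. On them take $\tilde P=0$ in (5.3). By (5.9), and by (5.5) applied to the functions $\beta$, the intervals within one slab contribute
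$$\lesssim\frac\tau v\Big(\frac v\tau\Big)^2\tau\Big\{\frac{h(\tau)}\tau\Big\}^{p-1}\Xi=v\,(n\tau)^{-(p-1)/p}\,\Xi\lesssim\tau^{1/p}n^{-(p-1)/p}\,\Xi.$$
Sum over $\tau$, and use the first part of (5.11). ∎

## 6. Proof of the upper bounds in Section 3

Write $\nu=\rho_{\theta_0,\sigma}$. Steps (i) and (ii) treat the bias and variance of $\hat H_1$, and Step (iii) treats $\hat H_2$. We use the identity
$$E\mathcal R(\hat H)=\mathcal R(E\hat H)+\int\operatorname{var}\{\hat H(z)\}f(z)\,dz.$$
Let $\alpha$ be the angle between $\theta$ and $\theta'$. For $\theta$ in the support of $\nu$ we have $\nu\lesssim\rho_{\theta,\min(2\sigma,2)}$. Under the latter law $\alpha$ has density proportional to $\sin^{p-2}\alpha$ on its range. Since $p\ge3$,
$$\int(\sin\alpha)^{-1}\rho_{\theta,\min(2\sigma,2)}(d\theta')\lesssim\sigma^{-1}.\tag{6.1}$$

*Step* (i). *Bias of $\hat H_1$.* Let $\Psi_\theta$ be the distribution function of $\theta\cdot Z$, and extend $\Gamma_\theta=g_\theta\circ\Psi_\theta^{-1}$ periodically. Then
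$$E\hat Y_\theta(z)=E\,\Gamma_\theta\{\Psi_\theta(\theta\cdot z)+U_n\},$$
where $U_n$ is the minimum of $n$ independent uniform variables. This is a function of $\theta\cdot z$. By Jensen's inequality,
$$\mathcal R(E\hat H_1)\le\int\{R(\theta)+E\,e_\theta(U_n)\}\,\nu(d\theta),\qquad e_\theta(t)=\int_0^1\{\Gamma_\theta(u+t)-\Gamma_\theta(u)\}^2du.$$
We show that $\int e_\theta(t)\,\nu(d\theta)\lesssim\varepsilon$, where $\varepsilon=2t/\sigma\ge t$. We may assume $\varepsilon<\frac14$. We may also replace $\theta$ by $\vartheta$, since $\Gamma_\theta$ does not depend on $|\theta|$.

By (5.4) and $p\ge3$, the functions $\psi_\theta$ and $a_\theta$ have square-integrable derivatives for almost every $\theta$. By (5.9), $\Gamma_\theta$ is then locally absolutely continuous on $(0,1)$. Hence
$$e_\theta(t)\le3\varepsilon+t^2\int_\varepsilon^{1-\varepsilon}\Gamma_\theta'(u)^2du.$$
Only slabs with $v\gtrsim\varepsilon$ contribute to this integral. By (5.9) and the inequality $|\sigma\omega|^2\le1+|\sigma\omega|^{p-1}$, a slab $J$ contributes at most
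$$\int_J\frac{g_\theta'^2}{\psi_\theta}\lesssim\int_J\frac{a_\theta'^2+\psi_\theta'^2}{\psi_\theta^3}\lesssim\Big(\frac\tau v\Big)^3\Big(\frac v\tau\Big)^2\frac{\Xi}{\tau\sigma^2}=\frac\Xi{v\sigma^2}.$$
Thus $e_\theta(t)\lesssim\varepsilon+\sum\Xi\,\varphi_\varepsilon(v)$, the sum being over the slabs at both ends. By (5.11) its mean is $\lesssim\varepsilon$. Since $EU_n\le1/n$,
$$\mathcal R(E\hat H_1)\le\int R\,d\nu+C(n\sigma)^{-1}.\tag{6.2}$$

*Step* (ii). *Variance of $\hat H_1$.* Let $Z$ be independent of the sample, and let $D_\theta\in[0,1)$ equal $\Psi_\theta(\theta\cdot Z_1)-\Psi_\theta(\theta\cdot Z)$ modulo $1$. Deleting the first observation changes $\hat Y_\theta(Z)$ by at most $1$, and only if that observation was the one selected. Given $Z$ and $Z_1$, it is selected for both $\theta$ and $\theta'$ with probability at most $\{1-\max(D_\theta,D_{\theta'})\}^{n-1}$. The Efron–Stein inequality therefore gives
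$$\int\operatorname{var}(\hat H_1)f\le n\iint E\,q_{\theta,\theta'}(U_{n-1})\,\nu(d\theta)\nu(d\theta'),\qquad q_{\theta,\theta'}(t)=\mathbb P(D_\theta\le t,\ D_{\theta'}\le t).\tag{6.3}$$

Put $l=\lfloor1/t\rfloor$. Divide the supports of $\theta\cdot Z$ and $\theta'\cdot Z$ into consecutive intervals $I_i$ and $I_j'$ of probability $1/l$. Let $m_{ij}=\mathbb P(\theta\cdot Z\in I_i,\ \theta'\cdot Z\in I_j')$. With indices modulo $l$,
$$q_{\theta,\theta'}(t)\le\sum_{i,j}m_{ij}(m_{ij}+m_{i+1,j}+m_{i,j+1}+m_{i+1,j+1})\le4\sum_{i,j}m_{ij}^2.$$
By symmetry it suffices to bound the sum over pairs with $|I_j'|\le|I_i|$.

Let $\delta(x)$ be the distance from $x$ to the nearer end of the support of $\psi_\theta$. The slice $K\cap\{\theta\cdot z=x\}$ contains a $(p-1)$-dimensional ball of radius $r(x)=c\,\delta(x)$. This follows by joining a ball inside $K$ to the two extreme points in direction $\theta$. For an ellipsoid we may take $r(x)=c\,\delta(x)^{1/2}$.

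A linear function of a uniform point in a $(p-1)$-dimensional convex body has density at most $p-1$ divided by the length of its range. So, given $\theta\cdot Z=x$, the density of $\theta'\cdot Z$ is $\lesssim\{r(x)\sin\alpha\}^{-1}$.

For the two end intervals, and any that contains the midpoint of the support, use $\sum_jm_{ij}^2\le l^{-2}$. Any other $I_i$ lies in one half of the support, say the lower. By (5.8), $|I_i|\lesssim|I_1|\le\inf_{I_i}\delta$, so $r$ varies by a bounded factor on $I_i$. Also $|I_1|\gtrsim1/l$, because $\psi_\theta$ is bounded. For $|I_j'|\le|I_i|$ we obtain
$$m_{ij}\lesssim\frac{|I_i|}{l\,\sin\alpha\,\inf_{I_i}r}\lesssim\frac1{l\sin\alpha}\int_{I_i}\frac{dx}{r(x)}.$$
Since $\sum_jm_{ij}=1/l$, these bounds give
$$\sum_{|I_j'|\le|I_i|}m_{ij}^2\lesssim\frac1{l^2\sin\alpha}\Big\{1+\int_{\delta(x)\ge c/l}\frac{dx}{r(x)}\Big\}.$$
Hence $q_{\theta,\theta'}(t)\lesssim t^2\log(2/t)/\sin\alpha$, and the logarithm is absent for an ellipsoid. By (6.1), the bound (6.3) is $\lesssim(n\sigma)^{-1}\log n$ in general and $\lesssim(n\sigma)^{-1}$ for an ellipsoid. With (6.2), this proves the first two cases of Theorem 3.1.

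*Step* (iii). *A known bounded density.* For positive bounded operators put $\operatorname{tr}(A,B)=\|A^{1/2}B^{1/2}\|_{\mathrm{HS}}^2$, where HS denotes the Hilbert–Schmidt norm. This is symmetric in $A$ and $B$, and equals $\sum_j\langle AB^{1/2}\phi_j,B^{1/2}\phi_j\rangle$ for any orthonormal basis $\phi_j$. Applying Tonelli's theorem in each argument gives
$$\|\bar\Pi\|_{\mathrm{HS}}^2=\iint\|\Pi_\theta\Pi_{\theta'}\|_{\mathrm{HS}}^2\,\nu(d\theta)\nu(d\theta').$$
For $\theta'\ne\pm\theta$, let $\psi_{\theta,\theta'}$ be the joint density of the two projections. Then
$$\|\Pi_\theta\Pi_{\theta'}\|_{\mathrm{HS}}^2=\iint_{\psi_\theta(x)\ge\kappa,\ \psi_{\theta'}(y)\ge\kappa}\frac{\psi_{\theta,\theta'}(x,y)^2}{\psi_\theta(x)\psi_{\theta'}(y)}\,dx\,dy.$$
Use $2/(\psi_\theta\psi_{\theta'})\le\psi_\theta^{-2}+\psi_{\theta'}^{-2}$ and symmetry to obtain
$$\|\bar\Pi\|_{\mathrm{HS}}^2\le\int\nu(d\theta)\int_{\psi_\theta(x)\ge\kappa}dx\int\nu(d\theta')\int\Big\{\frac{\psi_{\theta,\theta'}(x,y)}{\psi_\theta(x)}\Big\}^2dy.\tag{6.4}$$

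Fix $\theta$ and $x$ with $\psi_\theta(x)\ge\kappa$. Let $Z'$ and $Z''$ be independent, each with the conditional law of $Z$ given $\theta\cdot Z=x$. This law has density at most $L/\kappa$ on a hyperplane. Thus $\mathbb P(|Z'-Z''|\le r)\lesssim r^{p-1}/\kappa$, and since $p-1>1$,
$$E|Z'-Z''|^{-1}\lesssim\kappa^{-1/(p-1)}.$$

Write $\theta'=\theta\cos\alpha+e\sin\alpha$. Under $\rho_{\theta,\min(2\sigma,2)}$, the vector $e$ is uniform on the unit sphere of $\theta^\perp$ and independent of $\alpha$. We now use the argument of Kaufman (1968). By Lebesgue's differentiation theorem and Fatou's lemma, the innermost integral in (6.4) is at most
$$(\sin\alpha)^{-1}\liminf_{t\downarrow0}\,(2t)^{-1}\mathbb P\{|e\cdot(Z'-Z'')|\le t\}.$$
For a fixed $z\in\theta^\perp$, the probability over $e$ that $|e\cdot z|\le t$ is $\lesssim t/|z|$. By Fatou's lemma again and (6.1),
$$\|\bar\Pi\|_{\mathrm{HS}}^2\lesssim\sigma^{-1}\kappa^{-1/(p-1)}.$$

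In particular the kernel $k$ exists. Before truncation, $\hat H_2$ has mean $\bar\Pi G$ and integrated variance at most $\|\bar\Pi\|_{\mathrm{HS}}^2/n$. Truncation can only reduce its risk. Also $\mathcal R(\Pi_\theta G)\le R(\theta)+2\kappa$, because $\{\psi_\theta<\kappa\}$ has probability at most $2\kappa$. By Jensen's inequality,
$$E\mathcal R(\hat H_2)-\int R\,d\nu\lesssim\kappa+(n\sigma)^{-1}\kappa^{-1/(p-1)}\asymp(n\sigma)^{-(p-1)/p}.$$

*Step* (iv). *Completion.* The bound for $\hat H_3$ follows from Jensen's inequality and (5.6). This completes the proof of Theorem 3.1.

Under (3.1), take a dyadic $\sigma\ge1/n$ and a net point $\theta_0$ within $\sigma$ of $\theta_*$. Then $\int R\,d\nu\le R(\theta_*)+4M\sigma^2$, and by (5.1) mixing costs $O(n^{-1}\log n)$. In the four cases of Theorem 3.1, choose $\sigma$ of order
$$n^{-1/3},\qquad(n^{-1}\log n)^{1/3},\qquad n^{-(p-1)/(3p-1)},\qquad n^{-(p-1)/(3p+1)},$$
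respectively. Each remainder is then of order $\sigma^2$, which gives the upper bounds in Theorem 3.2. ∎

## References

AUDIBERT, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* **37** 1591–1646.

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

BERTIN, K. and KLUTCHNIKOFF, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

CANNINGS, T. I. and SAMWORTH, R. J. (2017). Random-projection ensemble classification. *J. Roy. Statist. Soc. Ser. B* **79** 959–1035.

CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer, Berlin.

FALCONER, K. J. (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* **53** 48–64.

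FRIEDMAN, J. H. and STUETZLE, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

GAÏFFAS, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

GAÏFFAS, S. and LECUÉ, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Statist.* **1** 538–573.

GOLDFELD, Z., GREENEWALD, K., NURADHA, T. and REEVES, G. (2022). k-sliced mutual information: a quantitative study of scalability with dimension. arXiv:2206.08526.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

HALL, P. (1989). On projection pursuit regression. *Ann. Statist.* **17** 573–588.

HALL, P. and LI, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

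HALL, P., MARRON, J. S., NEUMANN, M. H. and TITTERINGTON, D. M. (1997). Curve estimation when the design density is low. *Ann. Statist.* **25** 756–770.

KAUFMAN, R. (1968). On Hausdorff dimension of projections. *Mathematika* **15** 153–155.

LEEB, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41** 464–483.

LOGUNOV, A. and ZAKHAROV, D. (2025). A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography*. Teubner, Stuttgart.

PATSCHKOWSKI, T. and ROHDE, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

PERES, Y. and SCHLAG, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102** 193–251.

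TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WILLEMS, F. M. J., SHTARKOV, Y. M. and TJALKENS, T. J. (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory* **41** 653–664.

ZAMOLODTCHIKOV, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
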